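# Sharp thresholds for continuity and bounded variation of sparse optimal controls with integral fractional Laplacian and smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regularity a box-constrained sparse optimal control keeps when the Tikhonov parameter $\gamma$ tends to zero. The state equation is the Dirichlet problem for $(-\Delta)^{\alpha/2}$, $0<\alpha<2$, on a bounded Lipschitz domain of any dimension. The source and the desired state are assumed sufficiently smooth, and nothing is assumed about the solution. For $\alpha\le\frac12$ the optimal controls have a common modulus of continuity for all $\gamma\ge0$. A nonzero unregularized optimal control is therefore never bang-off-bang in this range. For $\alpha\le1$ their total variation is bounded uniformly in $\gamma$, and we obtain regularization rates and an a posteriori error bound. Both thresholds are sharp. For $\alpha>\frac12$ the unregularized control jumps for an open set of data. For $\alpha>1$ it chatters for an open set of data, which in every dimension contains $C^\infty$ data whose control has infinite variation.

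**Keywords:** sparse control; fractional Laplacian; bang-off-bang control; singular region; regularity; chattering.

## 1. Introduction

This paper studies the shape of sparse optimal controls for fractional diffusion when the $L^2$ control cost is small or absent. Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain. Let $0<\alpha<2$, $\beta>0$, $\gamma\ge0$ and $a<0<b$. The problem is

$$\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}\tag{1.1}$$

subject to

$$(-\Delta)^{\alpha/2}y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ in }\mathbb R^d\setminus\Omega,\tag{1.2}$$

where $U_{ad}=\{u\in L^2(\Omega):a\le u\le b\}$. The optimal control, state and adjoint state are denoted by $u_\gamma,y_\gamma,p_\gamma$. Throughout, the data satisfy

$$(f,y_d)\in\mathcal D:=H^m(\Omega)\times H^{m+2}(\Omega),\qquad m>2+d/2\ \text{ a fixed integer.}\tag{1.3}$$

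Sparse elliptic control problems were analyzed by Stadler [17] and by G. and D. Wachsmuth [18]. For the integral fractional Laplacian with $\gamma>0$, regularity and a priori error estimates are given in [10], and for a sparse semilinear problem in [3]. Wang, Wang and Zhou [19] studied an adaptive finite element method for (1.1)–(1.2), based on the estimator of [12]. Their estimates contain negative powers of $\gamma$. Their experiments follow the control as $\gamma$ decreases, for $\alpha=\frac12$ and $\alpha=\frac32$.

When $\gamma>0$, the control inherits regularity from the adjoint state through a projection formula with Lipschitz constant $1/\gamma$. When $\gamma=0$ this argument is lost, and one usually expects a *bang-off-bang* control, that is, one with values in $\{a,0,b\}$ almost everywhere. Error analysis in this limit commonly relies on a source condition or on a measure condition of the type

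$$\big|\{x\in\Omega:\ ||p_0(x)|-\beta|\le\varepsilon\}\big|\le C\varepsilon^\nu\quad\text{for all }\varepsilon>0\text{ and some }\nu>0;\tag{1.4}$$

see [8, 9, 14, 18]. Condition (1.4) forces $u_0$ to be bang-off-bang.

We show that the order $\alpha$ decides whether this picture is possible at all. Under (1.3), the results are as follows.

- **Continuity for $\alpha\le\frac12$** (Theorems 4.2 and 4.3). The family $(u_\gamma)_{\gamma\ge0}$ is equicontinuous. Unless $u_0=0$, there is a nonempty open set on which $|p_0|=\beta$ and $u_0\notin\{a,0,b\}$, so (1.4) fails. For $C^\infty$ data $u_0\in C^{0,1-\alpha}$, and this exponent is optimal.
- **Bounded variation for $\alpha\le1$** (Theorems 4.1 and 4.4). The variation of $u_\gamma$ is bounded independently of $\gamma$. Algebraic regularization rates and an a posteriori bound for $u_0$ hold without assuming a source or measure condition.
- **Jumps for $\alpha>\frac12$** (Theorem 5.1). For a nonempty open set of data, $u_0$ is nonzero and bang-off-bang.
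- **Infinite variation for $\alpha>1$** (Theorem 5.2). For a nonempty open set of data, $u_0$ chatters on the boundary of a singular region. If $d=1$, its variation is infinite for all these data. In every dimension, the variation is infinite for some $C^\infty$ data in this set.

Thus $u_0$ is continuous for all smooth data exactly when $\alpha\le\frac12$. It has bounded variation for all smooth data exactly when $\alpha\le1$.

The $L^1$ cost keeps the control away from $\partial\Omega$. This allows us to rewrite the optimality system as one monotone equation of order $2\alpha$ on $\mathbb R^d$. For $\alpha\le1$ we deduce

$$\sup_{\gamma\ge0}\ \sup_{x}\int_0^1\frac{|Du_\gamma|(B_r(x))}{r^{d-2\alpha}}\,\frac{dr}r<\infty.\tag{1.5}$$

A jump across a hypersurface is compatible with (1.5) only if $\alpha>\frac12$. The second threshold arises because the kernel of $(-\Delta)^\alpha$ changes sign at $\alpha=1$.

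The closest earlier work known to us is that of Allen, Lindgren and Petrosyan [1]. They treat the two-phase obstacle problem for $(-\Delta)^s$ with constant positive coefficients. Using monotonicity formulas, nondegeneracy and a classification of blow-ups, they show that the two phases do not touch if $s\le\frac12$. Our first threshold corresponds to theirs. Here, however, the coefficients vary and have no prescribed sign, and we obtain a modulus of continuity for the multiplier that is uniform in $\gamma$. Our argument starts instead from the $L^1$ contraction idea of Brezis and Strauss [4]. Once continuity is known, the exponent $1-\alpha$ follows from the theorem of Caffarelli, Salsa and Silvestre [5].

Chattering is classical for ordinary differential equations, starting with Fuller's example; see [20]. A parabolic example is given in [6]. Our Lemma 5.2 is a nonlocal, multidimensional counterpart of the junction conditions in [15]. Lemma 5.1 follows the energy approach to compact support used by Bernis [2]. The one-phase obstacle problem for higher-order fractional Laplacians is studied in [7].

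Section 2 collects the tools, and Section 3 derives the equation on $\mathbb R^d$. Section 4 contains the regularity results and the error estimate. Section 5 proves that both thresholds are sharp.

## 2. Preliminaries

Functions on $\Omega$ are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm. Further, $H^t=H^t(\mathbb R^d)$, $H^\infty=\bigcap_tH^t$, $B_r=B_r(0)$, and $|Dv|$ is the variation measure of $v$. A *cutoff* is a $C_c^\infty$ function with values in $[0,1]$.

For $s>0$ let $\Lambda^s=(-\Delta)^{s/2}$ be the Fourier multiplier $|\xi|^s$. It maps $H^t$ to $H^{t-s}$. By duality it acts on functions with $\int|w|(1+|z|)^{-d-s}dz<\infty$, and it annihilates constants. We put

$$L=\Lambda^{2\alpha},\qquad T(w)=\int_{\mathbb R^d}|w(z)|(1+|z|)^{-d-2\alpha}dz.$$

For $x$ outside the support of $w$,

$$\Lambda^sw(x)=\kappa_s\int_{\mathbb R^d}\frac{w(z)}{|x-z|^{d+s}}\,dz,\qquad\kappa_s=\frac{2^s\,\Gamma(\frac{d+s}2)}{\pi^{d/2}\,\Gamma(-\frac s2)}.\tag{2.1}$$

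Here $\kappa_s<0$ for $0<s<2$, $\kappa_2=0$, and $\kappa_s>0$ for $2<s<4$.

Up to a smoothing operator, $\Lambda^s$ is an elliptic pseudodifferential operator of order $s$. Hence, for $w\in H^{t_0}$ with any real $t_0$, and for an open set $O$,

$$w\in H^{t+s}_{loc}(O)\iff\Lambda^sw\in H^t_{loc}(O),\tag{2.2}$$

with the usual local estimates involving $\|w\|_{H^{t_0}}$.

If $0<s<2$ and $w$ is bounded and $C^2$ near $x$, then

$$\Lambda^sw(x)=|\kappa_s|\ \mathrm{p.v.}\!\int_{\mathbb R^d}\frac{w(x)-w(z)}{|x-z|^{d+s}}\,dz.$$

For $0<s<2$ and $k\in\{0,1\}$, it is known [11] that

$$\Lambda^s(\rho^2-|x|^2)_+^{k+s/2}\ \text{ coincides in }B_\rho\text{ with a polynomial of degree }2k.\tag{2.3}$$

Let $\mathcal S$ be the solution operator of (1.2), so that $y=\mathcal S(f+u)\in H^{\alpha/2}$. On $L^2(\Omega)$ it is self-adjoint, injective and order preserving. Since $\Omega$ is Lipschitz, $\mathcal S1$ is bounded and tends to zero at $\partial\Omega$; see [13, Chapter 2]. If $w\in H^\alpha$ has compact support in $\Omega$, then $w=\mathcal S(\Lambda^\alpha w|_\Omega)$. Consequently,

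$$|(w,e)|\le\|\Lambda^\alpha w\|\,\|\mathcal Se\|\qquad\text{for all }e\in L^2(\Omega).\tag{2.4}$$

Fix a smooth radial function $\psi$ of integral one that is positive in $B_1$ and zero elsewhere. Put $\varphi=\psi*\psi$, $\varphi_r=r^{-d}\varphi(\cdot/r)$ and $w^r=\varphi_r*w$. Then $\hat\varphi\ge0$ and $\varphi_r\ge cr^{-d}$ on $B_r$.

**Lemma 2.1.** *There is $c_\alpha>0$ such that, for every $\rho>0$, the function*

$$\zeta=c_\alpha\int_0^\rho r^{2\alpha-1}\varphi_r\,dr$$

*is nonnegative, radial, supported in $\overline B_{2\rho}$, and belongs to $W^{j,1}(\mathbb R^d)$ for all integers $0\le j<2\alpha$. Moreover,*

$$w=\zeta*Lw+R*w\qquad\text{whenever }T(w)<\infty,\tag{2.5}$$

*where $R\in H^\infty$ and $|\nabla^jR(x)|\le C_j(1+|x|)^{-d-2\alpha}$ for all $j$.*

*Proof.* The first assertions follow from $\|\nabla^j\varphi_r\|_{L^1}=Cr^{-j}$. Regard $\hat\varphi$ as a function of the radius, and let $c_\alpha^{-1}=\int_0^\infty r^{2\alpha-1}\hat\varphi(r)\,dr$. Then

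$$|\xi|^{2\alpha}\hat\zeta(\xi)=1-\hat R(\xi),\qquad\hat R(\xi):=c_\alpha\int_{\rho|\xi|}^\infty r^{2\alpha-1}\hat\varphi(r)\,dr.$$

The function $\hat R$ is bounded and decays rapidly, so $R\in H^\infty$. Away from the origin $R=-L\zeta$, and (2.1) gives the decay of $R$. Identity (2.5) follows by duality. ∎

In particular, let $w\in L^2$ and $Lw\in L^\infty$. Then the derivatives of $w$ of order $j<2\alpha$ are bounded and uniformly continuous, with a bound and a modulus depending only on these two norms.

The next lemma is a form of Kato's inequality.

**Lemma 2.2.** *Let $\alpha\le1$ and $w\in H^{2\alpha}$. Let $\varsigma$ be measurable, with $|\varsigma|\le1$ and $\varsigma w=|w|$. Then $L|w|\le\varsigma Lw$ in the sense of distributions.*

*Proof.* For $\alpha\le1$ the semigroup $e^{-tL}$ has a nonnegative kernel. Hence $|w|-e^{-tL}|w|\le\varsigma(w-e^{-tL}w)$. Divide by $t$ and let $t\downarrow0$. ∎

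**Lemma 2.3** ([5, 16]). *Let $\alpha<1$ and $F\in C^\infty(\mathbb R^d)$. Let $w\in H^\alpha+\mathbb R$ be bounded, with $w$ and $Lw$ continuous. If $\min\{w,Lw-F\}=0$ in a ball $B$, then $w\in C^{1,\alpha}_{loc}(B)$. Furthermore, $L$ maps $C_c^{1,\alpha}(\mathbb R^d)$ into $C^{0,1-\alpha}(\mathbb R^d)$.*

The first statement is the local optimal regularity theorem of [5], after subtraction of a smooth local solution of $Lw=F$. The second is in [16, Section 2]. This lemma is used only in Theorem 4.3.

## 3. Optimal control problem

Put $g_\gamma(t)=\frac\gamma2t^2+\beta|t|$ on $[a,b]$, and $g_\gamma=+\infty$ elsewhere. As $\mathcal S$ is injective, the reduced cost is strictly convex, and (1.1)–(1.2) has a unique solution for every $\gamma\ge0$. By convex subdifferential calculus (compare [17, 18, 19]), it is characterized by

$$y=\mathcal S(f+u),\qquad p=\mathcal S(y-y_d),\qquad -p\in\partial g_\gamma(u)\ \text{ a.e. in }\Omega.\tag{3.1}$$

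For $\gamma>0$ the inclusion reads $u=\Phi_\gamma(p)$, where $\Phi_\gamma$ is Lipschitz, nonincreasing, and zero on $[-\beta,\beta]$. For $\gamma=0$ it reads

$$u\in\begin{cases}\{a\},&p>\beta,\\ [a,0],&p=\beta,\\ \{0\},&|p|<\beta,\\ [0,b],&p=-\beta,\\ \{b\},&p<-\beta.\end{cases}\tag{3.2}$$

Let $e=u_\gamma-u_0$. Monotonicity of $\partial g_0$ gives $(p_\gamma+\gamma u_\gamma-p_0,e)\le0$, that is,

$$\|\mathcal Se\|^2+\gamma\|e\|^2\le-\gamma(u_0,e).\tag{3.3}$$

The controls are bounded, so $\mathcal Se\to0$. Hence $u_\gamma\rightharpoonup u_0$ in $L^2$ as $\gamma\downarrow0$.

**Lemma 3.1** (Equation on the whole space). *Let $\mathcal B\subset\mathcal D$ be bounded. There is a compact set $K\subset\Omega$ such that $|p_\gamma|<\beta$ outside $K$, for all data in $\mathcal B$ and all $\gamma\ge0$. Fix a cutoff $\chi\in C_c^\infty(\Omega)$ equal to one near $K$. Then $u=u_\gamma$ and $P=\chi p_\gamma$ satisfy*

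$$LP=u+G,\qquad-P\in\partial g_\gamma(u)\quad\text{a.e. in }\mathbb R^d,\qquad\|G\|_{H^m}\le C,\tag{3.4}$$

*with $C$ independent of $\gamma$ and of the data in $\mathcal B$.*

*For $\gamma=0$, convergence of the data within $\mathcal B$ implies convergence of $G$ in $H^m$ and weak convergence of $u$ in $L^2$. It also implies uniform convergence of $\nabla^jP$ for all integers $0\le j<2\alpha$.*

*Proof.* **Step 1.** The right-hand side $f+u$ is uniformly bounded, and therefore so is $y$. Thus $|p|\le C\,\mathcal S1$, which gives $K$. Outside $K$ we have $u=0$ and $|P|<\beta$. Hence the inclusion in (3.4) holds on all of $\mathbb R^d$.

**Step 2.** The distribution $\Xi=\Lambda^\alpha p-(y-y_d)\in H^{-\alpha/2}$ vanishes in $\Omega$. Applying $\Lambda^\alpha$ and using (2.2), we get

$$Lp=u+F\ \text{ in }\Omega,\qquad F=f-\Lambda^\alpha y_d+\Lambda^\alpha\Xi\in H^m_{loc}(\Omega).$$

Define $G=LP-u$. Near $K$ it equals $F-L((1-\chi)p)$, which is locally in $H^m$.

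In $\Omega\setminus K$ we have $Lp=F$. Therefore $P\in H^{m+2\alpha}_{loc}(\mathbb R^d\setminus K)$ and $G=LP\in H^m_{loc}(\mathbb R^d\setminus K)$. At infinity, (2.1) controls all derivatives of $G$. The corresponding estimates combine to give

$$\|G\|_{H^m}\le C\big(\|(f,y_d)\|_{\mathcal D}+\|y\|\big).\tag{3.5}$$

**Step 3.** Step 2 used only the two linear equations and $\operatorname{supp}u\subset K$. So (3.5) also holds for differences of solutions, which we mark by $\delta$. Monotonicity gives

$$0\ge(\delta p,\delta u)=(\delta y-\delta y_d,\ \delta y-\mathcal S\delta f),$$

whence $\|\delta y\|\le\|\delta y_d\|+\|\mathcal S\delta f\|$. Thus $G$ converges in $H^m$, the functions $P$ and $\mathcal Su$ converge in $L^2$, and $u$ converges weakly. Lemma 2.1 and the Arzelà–Ascoli theorem give the last assertion. ∎

Since $m>2+d/2$, the function $G$ is bounded in $C^2$. The sets $\{P>\beta\}$, $\{P=\pm\beta\}$ and $\{P<-\beta\}$ coincide with the corresponding sets for $p$. The following converse will produce our examples.

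**Lemma 3.2** (Construction of data). *Let $P\in L^2$ and $u\in L^\infty$ have compact support in $\Omega$. Suppose that $-P\in\partial g_0(u)$ a.e. and $LP-u\in H^\infty$. Then there are $f,y_d\in C^\infty(\overline\Omega)$ for which $u_0=u$ and $p_0=P$.*

*Proof.* We have $P\in H^{2\alpha}$. Take a cutoff $\eta\in C_c^\infty(\Omega)$ equal to one near $\operatorname{supp}P$, and define on $\mathbb R^d$

$$y=\eta\Lambda^\alpha P,\qquad y_d=(\eta-1)\Lambda^\alpha P,\qquad f=LP-u+\Lambda^\alpha y_d.$$

By (2.1), $y_d\in H^\infty$, and so $f\in H^\infty$. Also $\Lambda^\alpha y=f+u$ and $\Lambda^\alpha P=y-y_d$. Restricting $f$ and $y_d$ to $\Omega$ gives (3.1). ∎

**Remark 3.1.** Some regularity of the data is needed in Section 4. Apply the same construction to any $P\in C_c^\infty(\Omega)$ and any $u$ with $-P\in\partial g_0(u)$. It gives a bounded $f$ whose jumps cancel those of $u$, whatever the value of $\alpha$.

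## 4. Regularity of the optimal control and error estimate

In this section the data lie in a bounded set $\mathcal B\subset\mathcal D$. Constants may depend on $\Omega,\alpha,\beta,a,b$ and $\mathcal B$, but never on $\gamma$. The functions $P$ and $G$ are those of Lemma 3.1.

### 4.1. Bounded variation

**Theorem 4.1.** *Let $0<\alpha\le1$. For every $\gamma\ge0$, the control $u=u_\gamma$ belongs to $BV(\mathbb R^d)$, and*

$$\|u\|_{H^{1-\alpha}}+|Du|(\mathbb R^d)+\sup_{x\in\mathbb R^d}\int_0^1\frac{|Du|(B_r(x))}{r^{d-2\alpha}}\,\frac{dr}r\le C.\tag{4.1}$$

*Proof.* For $0<|h|\le1$ write $\partial_hv=(v(\cdot+h)-v)/|h|$, and put $w=\partial_hP\in H^{2\alpha}$. By (3.4) and the monotonicity of $\partial g_\gamma$,

$$Lw=\partial_hu+\partial_hG,\qquad w\,\partial_hu\le0\ \text{ a.e.}\tag{4.2}$$

**Step 1.** The support of $w$ lies in a fixed ball. Testing (4.2) with $w$ and using the fractional Poincaré inequality, we find

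$$\|\Lambda^\alpha w\|^2\le\|\partial_hG\|\,\|w\|\le C\|\Lambda^\alpha w\|.$$

Thus $\|w\|_{H^\alpha}\le C$ for all $h$. It follows that $\|P\|_{H^{1+\alpha}}\le C$, and so $u=LP-G$ is bounded in $H^{1-\alpha}$.

**Step 2.** Let $\varsigma=-\operatorname{sign}\partial_hu$ where $\partial_hu\ne0$, and $\varsigma=\operatorname{sign}w$ elsewhere. By (4.2), $\varsigma w=|w|$. Lemma 2.2 yields

$$L|w|+|\partial_hu|\le|\partial_hG|\le C.$$

Convolve with the function $\zeta$ of Lemma 2.1, taking $\rho=1$. By (2.5) and Step 1,

$$|w|+\zeta*|\partial_hu|\le C+\|R\|\,\|w\|\le C.\tag{4.3}$$

The left-hand side is continuous, so (4.3) holds everywhere.

**Step 3.** We have $\zeta\ge c>0$ on $B_{1/2}$, and $\partial_hu$ is supported in a fixed ball. Hence (4.3) gives $\|\partial_hu\|_{L^1}\le C$, so $|Du|(\mathbb R^d)\le C$.

Now take $h=te_i$ and let $t\downarrow0$. Lower semicontinuity of the variation gives

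$$\varphi_r*|D_iu|(x)\le\liminf_{t\downarrow0}\ \varphi_r*|\partial_hu|(x).$$

Multiply by $r^{2\alpha-1}$, integrate over $(0,1)$, and use Fatou's lemma and (4.3). Since $\varphi_r\ge cr^{-d}$ on $B_r$, this bounds the last term of (4.1). ∎

### 4.2. Continuity

**Theorem 4.2.** *Let $0<\alpha\le\frac12$. For every $\gamma\ge0$, the control $u_\gamma$ has a continuous representative on $\mathbb R^d$, and*

$$|u_\gamma(x)-u_\gamma(x')|\le\begin{cases}C|x-x'|^{1-2\alpha},&\alpha<\frac12,\\[2pt] C/\log\big(2+|x-x'|^{-1}\big),&\alpha=\frac12.\end{cases}\tag{4.4}$$

*Moreover, $u_\gamma\to u_0$ uniformly as $\gamma\downarrow0$. If $u_0\ne0$, then $\{u_0\notin\{a,0,b\}\}$ is a nonempty open set on which $|p_0|=\beta$. In particular, $u_0$ is then not bang-off-bang, and (1.4) fails.*

*Proof.* The proof has five steps. Steps 2–4 treat the critical order $\alpha=\frac12$.

**Step 1.** Let $\alpha<\frac12$. By (4.1), $|Du|(B_r(x))\le Cr^{d-2\alpha}$ for $r\le\frac12$. By the Poincaré inequality, the mean oscillation of $u$ on $B_r(x)$ is at most $Cr^{1-2\alpha}$. Campanato's criterion gives (4.4).

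**Step 2.** Let $\alpha=\frac12$ and $\gamma>0$. Then $u=\Phi_\gamma(P)$ and $v:=u+G=\Lambda P$ are bounded and continuous. Let $W(x,t)=e^{-t\Lambda}P(x)$ be the harmonic extension of $P$. It is bounded by $C$. Both $W$ and $\partial_tW$ are continuous up to $t=0$, and $-\partial_tW(\cdot,0)=v$.

Take an arbitrary point as the origin. For $r\le\frac12$ put $Z_r=\overline B_r\times[0,r]$ and

$$\sigma(r)=r+r^{-1}\min_{\ell\text{ affine}}\|W-\ell\|_{L^\infty(Z_r)}.$$

Fix $r$, write $\sigma=\sigma(r)$, and let $\ell=c+\xi\cdot x-\mu t$ be a minimizer. We claim that

$$|v-\mu|\le C\sigma\quad\text{on }B_{r/4}.\tag{4.5}$$

Let $x_1\in B_{r/4}$. We distinguish two cases.

- If $|\xi|\le8\sigma$, set $x_2=x_1$ and $Y=W-c+\mu t$.
- If $|\xi|>8\sigma$, set $x_2=x_1+\frac r2\,\xi/|\xi|$ and $Y=W-\ell$.

In both cases $Y$ is harmonic, $|Y|\le9\sigma r$ on $Z_r$, and $\partial_tY(\cdot,0)=\mu-v$. On the cylinder $\overline B_{r/4}(x_2)\times[0,r/4]\subset Z_r$, consider the barrier

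$$\Psi(x,t)=\frac{300\sigma}r\Big(|x-x_2|^2+(d+1)\,t(r-t)\Big).$$

We have $\Delta\Psi<0$ and $\Psi(x_2,0)=0$. On the top and on the lateral boundary, $\Psi>18\sigma r$. Therefore $Y-\Psi$ attains its maximum at a point $(x_3,0)$ with $|x_3-x_2|<r/4$. There $\partial_t(Y-\Psi)\le0$, which means

$$v(x_3)\ge\mu-300(d+1)\sigma.$$

We also have $P(x_3)\ge P(x_1)$. In the first case this follows from $Y(x_3,0)\ge Y(x_2,0)$. In the second case,

$$P(x_3)-P(x_1)\ge\xi\cdot(x_3-x_1)-2\sigma r\ge|\xi|r/4-2\sigma r>0.$$

Since $\Phi_\gamma$ is nonincreasing, $u(x_1)\ge u(x_3)$. Since $G$ is Lipschitz and $r\le\sigma$, we obtain $v(x_1)\ge\mu-C\sigma$. The same argument for $(-P,-u,-G)$ gives the upper bound. This proves (4.5).

**Step 3.** Put $V(r)=r^{1-d}|Dv|(B_r)$. We show that, for a fixed $\theta\in(0,\frac18]$,

$$\sigma(\theta r)\le\tfrac12\sigma(r)+CV(r).\tag{4.6}$$

Let $\bar v$ be the mean of $v$ over $B_{r/4}$, and let $g=(v-\bar v)1_{B_{r/4}}$. By (4.5) and the Poincaré inequality,

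$$\|g\|_{L^\infty}\le C\sigma,\qquad r^{-d}\|g\|_{L^1}\le CV(r).$$

Let $N(\cdot,t)=k(\cdot,t)*g$, where $k$ is the Neumann kernel of the half-space. Thus $k$ is a multiple of $(|x|^2+t^2)^{(1-d)/2}$ if $d\ge2$, and of $\log((x^2+t^2)/r^2)$ if $d=1$. It is normalized so that $-\partial_tk$ is the Poisson kernel. With $q=2d$, Hölder's inequality gives

$$\|N\|_{L^\infty(Z_r)}\le Cr^{1-d/q}\|g\|_{L^q}\le Cr\min\big\{\sigma,\ \sigma^{1-1/q}V(r)^{1/q}\big\}.$$

The harmonic function $W-\ell+(\bar v-\mu)t-N$ is bounded by $C\sigma r$ on $Z_r$. Its $t$-derivative vanishes on $B_{r/4}\times\{0\}$, so its even reflection is harmonic across that set. By Taylor's theorem, it differs from an affine function by at most $C\theta^2\sigma r$ on $Z_{\theta r}$. Consequently,

$$\sigma(\theta r)\le C\theta\sigma+C\theta^{-1}\sigma^{1-1/q}V(r)^{1/q}.$$

Choose $\theta$ with $C\theta\le\frac14$. Young's inequality then gives (4.6).

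**Step 4.** Let $r_k=\theta^k/2$. We have

$$V(r)\le Cr+C\int_r^{2r}|Du|(B_s)\,s^{-d}\,ds,$$

and the intervals $(r_k,2r_k)$ are disjoint. Hence (4.1) gives $\sum_kV(r_k)\le C$. Since $\sigma(r_0)\le C$, summing (4.6) gives $\sum_k\sigma(r_k)\le C$.

By (4.5), the oscillations of $v$ on the balls $B_{r_k/4}$ have a bounded sum. They are nonincreasing in $k$, so the $k$-th one is at most $C/(k+1)$. The origin was arbitrary and $u=v-G$. This proves (4.4) for $\alpha=\frac12$ and $\gamma>0$.

**Step 5.** The controls $u_\gamma$, $\gamma>0$, are equicontinuous, are supported in $K$, and converge weakly to $u_0$. They therefore converge uniformly, and (4.4) holds for $\gamma=0$.

A continuous nonzero function of compact support takes values outside $\{a,0,b\}$ on a nonempty open set. By (3.2), $|p_0|=\beta$ on this set. ∎

**Theorem 4.3** (Optimal exponent). *Let $0<\alpha\le\frac12$ and $f,y_d\in C^\infty(\overline\Omega)$. Then $u_0\in C^{0,1-\alpha}(\mathbb R^d)$. For some such data, $u_0$ is not Hölder continuous with any larger exponent.*

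*Proof.* **Step 1.** Lemma 3.1 applies with every $m$, so $G\in H^\infty$. Near a point where $|P|\ne\beta$, the control is constant and $P$ is smooth.

Suppose $P(x_0)=\beta$; the case $P(x_0)=-\beta$ is symmetric. We use (3.2) and the continuity of $u=u_0$.

- If $u(x_0)>a$, then $P\le\beta$ near $x_0$. There $w=\beta-P$ satisfies $\min\{w,Lw+G\}=\min\{w,-u\}=0$.
- If $u(x_0)=a$, then $P\ge\beta$ near $x_0$. There $w=P-\beta$ satisfies $\min\{w,Lw-G-a\}=\min\{w,u-a\}=0$.

Lemma 2.3 gives $P\in C_c^{1,\alpha}$, and then $u=LP-G\in C^{0,1-\alpha}$.

**Step 2.** Assume $\overline B_{2\rho}\subset\Omega$, and let $w=(\rho^2-|x|^2)_+^{1+\alpha}$. The function $Lw$ is continuous. By (2.3), it equals a polynomial $\pi$ in $B_\rho$.

For small $t=|x|-\rho>0$, formula (2.1) gives the radial derivative

$$\partial_rLw(x)=(d+2\alpha)|\kappa_{2\alpha}|\int w(z)\,\frac{(x-z)\cdot x/|x|}{|x-z|^{d+2\alpha+2}}\,dz\ge ct^{-\alpha}.$$

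For the inequality, note that the integrand is nonnegative, and integrate over the ball of radius $t$ centered at $(\rho-2t)x/|x|$. Hence $Lw-\pi\ge ct^{1-\alpha}$ for $0<t<t_0$, with some $t_0<\rho$.

Take a cutoff $\eta_2\in C_c^\infty(B_{\rho+t_0})$ equal to one near $\overline B_\rho$. Take a cutoff $\eta_1\in C_c^\infty(\Omega)$ equal to one on $B_{2\rho}$. For small $\varepsilon>0$, the pair

$$P=\beta\eta_1-\varepsilon w,\qquad u=-\varepsilon\eta_2(Lw-\pi)$$

satisfies (3.2). Moreover, $LP-u=\beta L\eta_1-\varepsilon[(1-\eta_2)Lw+\eta_2\pi]\in H^\infty$. By Lemma 3.2, $u$ is optimal for some smooth data. It vanishes in $B_\rho$ and satisfies $|u|\ge c\varepsilon t^{1-\alpha}$ just outside. ∎

**Remark 4.1.** Example 6.2 of [19] has constant data and includes the order $\alpha=\frac12$. By Theorem 4.2, its exact optimal controls at that order converge uniformly to a continuous function as $\gamma\downarrow0$. The uniform modulus is only logarithmic, so very thin transition layers are not excluded.

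### 4.3. Regularization error and a posteriori error estimate

For the discrete statement, let $\Omega$ be a polytope with a conforming shape-regular triangulation and local mesh size function $h$. Let $\mathcal S_h$ be the Galerkin approximation of $\mathcal S$ by continuous piecewise linear functions vanishing on $\partial\Omega$. For $\gamma>0$, the variational discretization of [19] is

$$y_h=\mathcal S_h(f+u_h),\qquad p_h=\mathcal S_h(y_h-y_d),\qquad u_h=\Phi_\gamma(p_h).$$

For $\alpha\le1$, its residual estimator is

$$\mathcal E^2=\|h^{\alpha/2}(f+u_h-\Lambda^\alpha y_h)\|_{L^2(\Omega)}^2+\|h^{\alpha/2}(y_h-y_d-\Lambda^\alpha p_h)\|_{L^2(\Omega)}^2.$$

Put $\tilde y=\mathcal S(f+u_h)$ and $\tilde p=\mathcal S(y_h-y_d)$. The reliability estimate [12, Theorem 2.3] states that

$$\|\tilde y-y_h\|_{H^{\alpha/2}}+\|\tilde p-p_h\|_{H^{\alpha/2}}\le C\mathcal E,\tag{4.7}$$

where $C$ depends on the mesh only through its shape regularity.

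**Theorem 4.4.** *Let $0<\alpha\le1$ and $0<\gamma\le1$. Put $\vartheta=1-\alpha$ if $\alpha\le\frac12$, and $\vartheta=\frac1{4\alpha}$ otherwise. Then*

$$\|u_0-u_\gamma\|\le C\gamma^\vartheta.$$

*In the discrete setting above, with no restriction on the mesh size,*

$$\|u_0-u_h\|\le C\big(\gamma^\vartheta+\gamma^{-3/4}\mathcal E\big).$$

*Proof.* **Step 1.** Let $e=u_\gamma-u_0$. For the first estimate we may assume that $\gamma$ is small. The mollifications below then have compact support in $\Omega$.

If $\alpha\le\frac12$, then $\|u_0\|_{H^\alpha}\le C$ by (4.1). Thus (3.3) and (2.4) give $\|\mathcal Se\|\le C\gamma$. Using (4.1) and (2.4) again,

$$\|e\|^2=(e-e^\tau,e)+(e^\tau,e)\le C\big(\tau^{1-\alpha}+\tau^{-\alpha}\gamma\big)\|e\|.$$

Take $\tau=\gamma$.

If $\alpha>\frac12$, the $BV$ and $L^\infty$ bounds give $\|u_0(\cdot+z)-u_0\|\le C|z|^{1/2}$. Hence $\|u_0-u_0^\tau\|\le C\tau^{1/2}$. The function $\Lambda^\alpha\varphi_\tau$ has mean zero, and $\int|\Lambda^\alpha\varphi_\tau(z)||z|^{1/2}dz=C\tau^{1/2-\alpha}$. Therefore $\|\Lambda^\alpha u_0^\tau\|\le C\tau^{1/2-\alpha}$. Now (3.3) and (2.4) give

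$$\|\mathcal Se\|^2+\gamma\|e\|^2\le C\gamma\big(\tau^{1/2}\|e\|+\tau^{1/2-\alpha}\|\mathcal Se\|\big).$$

It follows that $\|e\|^2\le C(\tau+\gamma\tau^{1-2\alpha})$. Take $\tau=\gamma^{1/(2\alpha)}$.

**Step 2.** Now let $e=u_\gamma-u_h$ and $X^2=\gamma\|e\|^2+\|\mathcal Se\|^2$. Monotonicity gives $\gamma\|e\|^2\le(p_h-p_\gamma,e)$. Together with (4.7), this yields

$$X^2\le(p_h-\tilde p,e)+(y_h-\tilde y,\mathcal Se)\le C\mathcal E\big((\mathcal Se,e)^{1/2}+\|\mathcal Se\|\big)\le C\gamma^{-1/4}\mathcal EX.$$

Thus $\|e\|\le C\gamma^{-3/4}\mathcal E$. The triangle inequality completes the proof. ∎

## 5. Sharpness of the two thresholds

In this section $\gamma=0$. After a translation, we fix $\rho>0$ with $\overline B_{3\rho}\subset\Omega$.

### 5.1. Jumps for $\alpha>\frac12$

**Theorem 5.1.** *Let $\frac12<\alpha<2$. There is an open subset of $\mathcal D$, containing $C^\infty(\overline\Omega)$ data, on which $u_0=a1_E$. Here $E\Subset\Omega$ is a nonempty open set with $C^1$ boundary, depending on the data.*

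*Proof.* Let $u=a1_{B_\rho}$ and $P_0=\zeta*u$, with $\zeta$ from Lemma 2.1 supported in $\overline B_{\rho/2}$. Since $2\alpha>1$, the function $P_0$ belongs to $C^1_c(B_{2\rho})$. It is radial, and $LP_0-u=-R*u\in H^\infty$.

Choose a radial, radially nonincreasing $P_1\in C_c^\infty(B_{2\rho})$ with $P_1=\beta$ and $\nabla P_1\ne0$ on $\partial B_\rho$. Set

$$P=c_\tau P_1+P_0-P_0^\tau,$$

where $c_\tau$ is chosen so that $P=\beta$ on $\partial B_\rho$. As $\tau\downarrow0$, we have $c_\tau\to1$ and $P\to P_1$ in $C^1$.

For small $\tau$, therefore, $P>\beta$ in $B_\rho$, $|P|<\beta$ outside $\overline B_\rho$, and $\nabla P\ne0$ on $\partial B_\rho$. Lemma 3.2 provides smooth data with solution $(u,P)$.

Apply Lemma 3.1 on a ball around these data, with $\chi=1$ on $B_{2\rho}$. For nearby data, the corresponding function $P'$ is $C^1$-close to $P$. Hence $P'>-\beta$, the set $E=\{P'>\beta\}$ is nonempty, and $\beta$ is a regular value of $P'$. The claim follows from (3.2). ∎

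### 5.2. Infinite variation for $\alpha>1$

From now on $1<\alpha<2$. We write

$$n=d+2\alpha,\qquad s=4-2\alpha\in(0,2).$$

Then $\Lambda^sL=\Delta^2$ and $\kappa_{2\alpha}>0>\kappa_s$.

Let $\Sigma$ be the interior of $\{p_0=\beta\}$, which we call the *singular region*. A point of $\partial\Sigma$ is a *chattering point* if $p_0-\beta$ takes both signs in every neighborhood of it. By (3.2), each such neighborhood contains an open set where $u_0=a$ and an open set where $u_0=0$.

The first lemma shows when a function is forced to vanish on an open set.

**Lemma 5.1.** *For $M,\mu>0$ there is $\varepsilon_*>0$ with the following property. Suppose that $T(Q)\le\varepsilon_*$, and that $|LQ|\le M$ and $Q\,LQ\le-\mu|Q|$ a.e. in $B_1$. Then $Q=0$ in $B_{1/2}$.*

*Proof.* By (2.5), $Q$ is continuous in $B_1$. By translation and scaling, it suffices to prove $Q(0)=0$.

The functions $Q_k(x)=2^{2\alpha k}Q(2^{-k}x)$ satisfy the same two inequalities in $B_1$. Put $\varepsilon_k=\|Q_k\|_{L^1(B_1)}$. A decomposition into dyadic annuli gives

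$$c\,\varepsilon_k\le T(Q_k)\le C\Big(T(Q)+\sum_{j\le k}\varepsilon_j\Big).\tag{5.1}$$

We claim that $\varepsilon_{k+1}\le\varepsilon_k/2$ whenever $T(Q_k)$ is below a fixed constant. Given the claim, (5.1) and induction yield $\varepsilon_k\to0$ if $\varepsilon_*$ is small. This implies $Q(0)=0$.

To prove the claim, let $T(Q_k)\le1$. By (2.5) with $\zeta$ supported in $\overline B_{1/8}$, we have $\|Q_k\|_{C^2(B_{7/8})}\le C$. Take a cutoff $\eta_0\in C_c^\infty(B_{7/8})$ equal to one on $B_{3/4}$, and a cutoff $\eta\in C_c^\infty(B_{5/8})$ equal to one on $B_{1/2}$.

Let $w=\eta_0Q_k$. By (2.1), $|Lw-LQ_k|\le CT(Q_k)$ on $B_{5/8}$. If this bound is at most $\mu/2$, then

$$\frac\mu2\int\eta^2|w|\le-\langle Lw,\eta^2w\rangle=-\|\Lambda^\alpha(\eta w)\|^2-\frac12\big\langle[\eta,[\eta,L]]w,w\big\rangle\le C\|w\|_{H^{\alpha-1}}^2.$$

The last inequality holds because the double commutator has order $2\alpha-2$. Furthermore,

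$$\|w\|_{H^{\alpha-1}}^2\le C\|w\|_{L^1}\big(\|w\|_{L^\infty}+\|\Lambda^{2\alpha-2}w\|_{L^\infty}\big).$$

The $C^2$ bound gives $\|w\|_{L^\infty}\le C\varepsilon_k^{1/(d+1)}$ and $\|\Lambda^{2\alpha-2}w\|_{L^\infty}\le C\|w\|_{L^\infty}^{2-\alpha}$. Hence

$$\varepsilon_{k+1}=2^n\|Q_k\|_{L^1(B_{1/2})}\le C\varepsilon_k^{1+(2-\alpha)/(d+1)},$$

which proves the claim. ∎

**Lemma 5.2** (Junction condition). *Let $(P,u,G)$ be as in Lemma 3.1, and assume $P>-\beta$ everywhere. If $x_0\in\partial\Sigma$ is not a chattering point, then for one of the values $u_*\in\{a,0\}$,*

$$|\kappa_s|\int_{\mathbb R^d}\frac{|u(z)-u_*|}{|z-x_0|^{d+s}}\,dz\le|\Lambda^sG(x_0)|.\tag{5.2}$$

*Proof.* If $P\ge\beta$ near $x_0$, set $u_*=a$ and $(Q,v,F)=(P-\beta,\ u-a,\ G+a)$. If $P\le\beta$ near $x_0$, set $u_*=0$ and $(Q,v,F)=(\beta-P,\ -u,\ -G)$. In both cases $Q\ge0$ near $x_0$, and

$$LQ=v+F,\qquad 0\le v=|u-u_*|\le|a|,\qquad v=0\ \text{ where }Q>0.$$

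**Step 1.** Take a point of $\Sigma$ close to $x_0$. The largest ball in $\Sigma$ centered at this point touches $\partial\Sigma$ close to $x_0$. The left side of (5.2) is lower semicontinuous in $x_0$, and the right side is continuous. It is therefore enough to treat such touching points.

We may thus assume that $x_0=0$ and $B=B_\varrho(\varrho e)\subset\Sigma$, where $|e|=1$.

**Step 2.** By (2.1),

$$v(x)=\kappa_{2\alpha}\int Q(z)|x-z|^{-n}dz-F(x)\qquad\text{for }x\in B.\tag{5.3}$$

In particular $v\in C^2(B)$. Since $v$ is bounded and $Q\ge0$ near $0$, Fatou's lemma gives $\int|Q||z|^{-n}dz<\infty$.

For $z\notin B$ we have $2z\cdot e\le|z|^2/\varrho$. Hence

$$|z-re|^2\ge(1-r/\varrho)|z|^2\qquad\text{for }0<r<\varrho/2.\tag{5.4}$$

By dominated convergence, as $r\downarrow0$,

$$v(re)\to v_0:=\kappa_{2\alpha}\int Q|z|^{-n}dz-F(0),\qquad v_0\ge0.$$

Now use (5.4) on a ball around $0$ in which $Q\ge0$. The remaining terms of (5.3) are Lipschitz near $0$. Because $\kappa_{2\alpha}>0$, we obtain

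$$v(re)\le v_0+Cr\qquad\text{for small }r>0.\tag{5.5}$$

**Step 3.** We show that $v_0=0$. Let $Q_r(x)=r^{-2\alpha}Q(rx)1_{B_2}(x)$. As $r\downarrow0$,

$$\|Q_r\|_{L^1}\le2^n\int_{B_{2r}}|Q||z|^{-n}dz\to0.$$

By dominated convergence, uniformly for $x\in B_1$,

$$LQ_r(x)=v(rx)+F(rx)-\kappa_{2\alpha}\int_{|z|>2r}\frac{Q(z)}{|rx-z|^n}\,dz=v(rx)-v_0+o(1).$$

If $v_0>0$, then $Q_r\,LQ_r\le-\frac12v_0|Q_r|$ in $B_1$ for small $r$. Lemma 5.1 then gives $Q=0$ near $0$, contrary to $0\in\partial\Sigma$.

**Step 4.** Since $\Delta^2Q=0$ in $B$, we have $\Lambda^sv=-\Lambda^sF$ there. Suppose that (5.2) fails. Then for some $r_0>0$,

$$|\kappa_s|\int_{|z|>r_0}v(z)|z|^{-d-s}dz>|\Lambda^sF(0)|.$$

Put $\tilde v=v1_{B_{r_0}}$. On a sufficiently small ball $B'=B_{\varrho'}(\varrho'e)\subset B$,

$$\Lambda^s\tilde v(x)=-\Lambda^sF(x)+|\kappa_s|\int_{|z|>r_0}\frac{v(z)}{|x-z|^{d+s}}\,dz\ge c>0.$$

Let $\Psi=(\varrho'^2-|x-\varrho'e|^2)_+^{s/2}$. By (2.3), $\Lambda^s(\tilde v-c'\Psi)>0$ in $B'$ for small $c'>0$. The function $\tilde v-c'\Psi$ is nonnegative outside $B'$, and its lower limits at $\partial B'$ are nonnegative.

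If this function were negative somewhere, it would attain its global minimum in $B'$. At that point its image under $\Lambda^s$ would be nonpositive, which is impossible. Hence

$$v(re)\ge c'\Psi(re)\ge cr^{2-\alpha}\qquad\text{for small }r>0.$$

Since $2-\alpha<1$, this contradicts (5.5) with $v_0=0$. ∎

Next we construct a profile for which the right-hand side of (5.2) vanishes near a junction.

**Lemma 5.3.** *There are radial functions $Q\in C_c^2(\mathbb R^d)$, $U\in L^\infty$ and $F\in H^\infty$ such that*

$$LQ=U+F,\qquad|U|\le1,\qquad UQ=-|Q|.$$

*In addition, $\Lambda^sF=0$ outside $B_1$, $U(x)\to0$ as $|x|\to\infty$, and $\operatorname{supp}Q\not\subset\overline B_2$.*

*Proof.* Fix a radial $\phi\in C_c^\infty(B_1)$ with $\int\phi=1$. For $\lambda>0$ let $F=\lambda\Lambda^{2\alpha-2}\phi$. Then $F\in H^\infty$ and $\Lambda^sF=-\lambda\Delta\phi$. We minimize

$$\tfrac12\|\Lambda^\alpha Q\|^2+\|Q\|_{L^1}-(F,Q)\qquad\text{over }H^\alpha\cap L^1.$$

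Splitting into low and high frequencies gives $\|Q\|\le\varepsilon\|Q\|_{L^1}+C_\varepsilon\|\Lambda^\alpha Q\|$ for every $\varepsilon>0$. The functional is therefore coercive. It is also strictly convex and weakly lower semicontinuous in $H^\alpha$. So it has a unique minimizer $Q$, which is radial.

Minimality gives

$$|(\Lambda^\alpha Q,\Lambda^\alpha w)-(F,w)|\le\|w\|_{L^1}\qquad\text{for all }w\in H^\alpha\cap L^1.$$

Thus $U=LQ-F$ satisfies $|U|\le1$, and $Q\in C^2$ by Lemma 2.1. Variation along multiples of $Q$ gives $\int UQ=-\int|Q|$. Hence $UQ=-|Q|$ a.e.

As $|x|\to\infty$, both $F(x)$ and $T(Q(x+\cdot))$ tend to zero. Lemma 5.1 with $\mu=\frac12$ shows that $Q$ has compact support. By (2.1), $U=LQ-F$ tends to zero at infinity.

Finally, suppose that $\operatorname{supp}Q\subset\overline B_2$ for every $\lambda$. Then

$$\|\Lambda^\alpha Q\|^2\le(F,Q)\le C\lambda\|\Lambda^\alpha Q\|.$$

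Along a sequence $\lambda\to\infty$, the functions $Q/\lambda$ converge weakly to a compactly supported $Q_\infty$ with $LQ_\infty=\Lambda^{2\alpha-2}\phi$. Then $|\xi|^2\hat Q_\infty=\hat\phi$, which is impossible at $\xi=0$. So some $\lambda$ has all the required properties. ∎

**Theorem 5.2.** *Let $1<\alpha<2$. There is a nonempty open set $\mathcal O\subset\mathcal D$ with the following properties.*

1. *For all data in $\mathcal O$, the set of chattering points has positive $(d-1)$-dimensional Hausdorff measure.*
2. *If $d=1$, then $u_0\notin BV(\Omega)$ for all data in $\mathcal O$.*
3. *For every $d$, the set $\mathcal O$ contains data $f,y_d\in C^\infty(\overline\Omega)$ with $u_0\notin BV(\Omega)$.*

*Proof.* **Step 1.** Take $Q,U,F$ from Lemma 5.3. Choose $r_1>2$ such that $Q\ne0$ on $\partial B_{r_1}$. Choose $M>r_1+2$ such that $Q=0$ and $|U|\le\frac14$ for $|x|\ge M-2$.

Let $\eta_1\in C_c^\infty(B_{3\rho})$ be a cutoff equal to one on $B_{2\rho}$. Let $\eta_2\in C_c^\infty(B_{2\rho})$ be a cutoff equal to one on $B_\rho$. With $c_a=|a|/2$ and small $\varepsilon>0$, define

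$$P=\beta\eta_1+c_a\varepsilon^{2\alpha}Q(\cdot/\varepsilon),\qquad u=c_a\eta_2\,\big(U(\cdot/\varepsilon)-1\big).$$

Then $P\ge0$, and the pair satisfies (3.2). Moreover,

$$G=LP-u=\beta L\eta_1+c_a\big[F(\cdot/\varepsilon)+\eta_2+(1-\eta_2)U(\cdot/\varepsilon)\big]\in H^\infty.$$

Here we used that $U=LQ-F$ is smooth, with all derivatives in $L^2$, away from $\operatorname{supp}Q$. Lemma 3.2 provides $C^\infty(\overline\Omega)$ data with solution $(u,P)$. We call them the reference data.

**Step 2.** Define

$$D=\{2\varepsilon\le|x|\le M\varepsilon\},\qquad A=\{(M-2)\varepsilon<|x|<(M+2)\varepsilon\}.$$

The function $\Lambda^s[F(\cdot/\varepsilon)]$ vanishes on $D$. By (2.1) and $|U|\le1$, the other terms of $G$ give $\max_D|\Lambda^sG|\le C_1$, with $C_1$ independent of small $\varepsilon$.

On $A$ we have $P=\beta$ and $|u+c_a|\le c_a/4$. Hence $|\int_A(u-u_*)|\ge c\varepsilon^d$ for both $u_*\in\{a,0\}$. We can therefore fix $\varepsilon$ so small that

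$$|\kappa_s|(3M\varepsilon)^{-d-s}\Big|\int_A(u-u_*)\,dz\Big|>\max_D|\Lambda^sG|\qquad\text{for both }u_*\in\{a,0\}.\tag{5.6}$$

**Step 3.** Apply Lemma 3.1 on a ball around the reference data, with $\chi=1$ on $B_{3\rho}$. Denote the objects belonging to nearby data by $P',u',G',\Sigma'$.

By the continuity statement of that lemma, the following hold on a neighborhood $\mathcal O$ of the reference data:

- $P'>-\beta$ everywhere;
- $P'\ne\beta$ on $\partial B_{r_1\varepsilon}$;
- (5.6) holds for $(u',G')$.

Points of $D$ and $A$ are at distance at most $3M\varepsilon$. So (5.2) fails at every point of $D$, for both values of $u_*$. By Lemma 5.2, every point of $D\cap\partial\Sigma'$ is a chattering point.

**Step 4.** We show that $\partial B_{M\varepsilon}\subset\Sigma'$ after shrinking $\mathcal O$. For $|x_*|=M\varepsilon$ let

$$w=(P'-P)1_{B_{2\varepsilon}(x_*)}=(P'-\beta)1_{B_{2\varepsilon}(x_*)}.$$

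As the data approach the reference data, $w\to0$ uniformly. By (3.4) and (2.1),

$$Lw=u'-u+o(1)\qquad\text{on }B_\varepsilon(x_*),$$

uniformly in $x_*$. Where $w>0$ we have $u'-u\le-\frac34c_a$. Where $w<0$ we have $u'-u\ge\frac34c_a$.

For sufficiently close data, therefore, $w\,Lw\le-\frac12c_a|w|$ and $|Lw|\le3c_a$ on this ball. Lemma 5.1, applied to $\varepsilon^{-2\alpha}w(x_*+\varepsilon\,\cdot)$, gives $x_*\in\Sigma'$.

**Step 5.** Move inward from $\partial B_{M\varepsilon}$ along any radius. The first point outside $\Sigma'$ is met before $\partial B_{r_1\varepsilon}$. It lies in $D\cap\partial\Sigma'$, so it is a chattering point. Radial projection is Lipschitz on $D$ and maps these points onto the unit sphere. This proves assertion 1.

Now suppose that $d=1$, or that the data are the reference data. In the latter case, $P$ and $u$ are radial on $D$.

Along a radius, $P'-\beta$ vanishes on the outer side of the first point just found. It must therefore change sign infinitely often on the inner side. Thus the control alternates between $a$ and $0$ on infinitely many intervals if $d=1$, and on infinitely many concentric shells in the radial case.

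Each alternation contributes at least $|a|$ to the variation if $d=1$. It contributes at least $|a|\,\mathcal H^{d-1}(\partial B_{2\varepsilon})$ in the radial case. This proves assertions 2 and 3. ∎

## 6. Conclusion

For data satisfying (1.3), the order of the fractional Laplacian determines which regularity of the sparse optimal control survives the limit $\gamma\to0$. Continuity survives for all such data exactly when $\alpha\le\frac12$, and bounded variation exactly when $\alpha\le1$. For $\alpha\le\frac12$, every nonzero limit control takes intermediate values on an open set, so error analyses based on (1.4) do not apply. Theorem 4.4 provides estimates that do not need that condition.

Three questions are not settled here. We do not know whether the Hölder exponent $1-\alpha$ holds uniformly in $\gamma$. The rates in Theorem 4.4 are not claimed to be optimal. For $d\ge2$ and $\alpha>1$, chattering is proved on an open set of data, but infinite variation only for particular data in that set.
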